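# Solving Asset Pricing Models from Noisy States: Minimax Rates under Known Ordinary Smooth Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the price-dividend ratio that solves an Euler equation when the Markov state is observed with independent additive error. The error law is known, and its characteristic function decays polynomially with order $a$. We assume a geometrically mixing state whose density is bounded above and below on $[0,1]^D$, a bounded and observed discount factor, and a pricing operator with spectral radius below one. Let the ratio have Sobolev smoothness $s$, and let the realized present value of dividends have tail index $q>1$. Deconvolved B-spline estimators then attain integrated mean squared error of order $T^{-2s/\nu^*}$, where

$$\nu^*=D+2a+\max\Big\{2s,\ \min\Big(2a,\ \frac{sq}{q-1}\Big)\Big\}.$$

For regular error densities and large enough class constants, we prove that this rate is minimax. Both statements hold up to logarithms on two borderlines. The equation can therefore be strictly harder than regression with errors in variables. If the pricing operator is compact, a third estimator comes arbitrarily close to the regression exponent, with a constant that depends on the operator.

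Keywords: Euler equation, integral equation of the second kind, hidden Markov process, deconvolution, B-splines, minimax rate.

JEL classification: C14, C22, G12.

## 1. Introduction

The price-dividend (P/D) ratio connects an asset pricing model to its predictions about returns. It is defined recursively by an Euler equation, and computing it usually requires a parametric law for the state variables. Cui, Hong and Li (CHL hereafter) estimate it instead from a time series of states, using two-stage penalized splines. Their Theorem 3.3 states the integrated squared error rate $T^{-2s/(2s+1)}$ for a scalar state and smoothness $s=2d$.

That theorem requires the state to be observed. Leading state variables, such as expected growth and volatility, are available only through noisy proxies. CHL argue informally that their method carries over to hidden Markov processes if filtered states are used. Their premise is that the filtering error vanishes at the parametric rate, which need not hold when every date brings a new measurement error.

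This paper extends the rate theorem to states observed with additive error, and determines the best possible rate. We assume a bounded observed discount factor, a stable pricing operator, a geometrically mixing state with density bounded above and below on a cube, and a known error law of polynomial order $a$. Observed states correspond to $a=0$.

The difficulty is that the unknown function enters the Euler equation at two dates, so the error has to be removed twice. The second deconvolution is free when $s\ge a$. When $s<a$, it can be avoided by regressing realized discounted dividends on the current state, but the cost then depends on their tail index $q$. We construct an estimator for each approach. For regular error densities and large enough class constants, we show that no procedure beats the better of the two. With $q'=q/(q-1)$, the minimax rates away from the borderlines are as follows.

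| Regime | Minimax integrated mean squared error |
|---|---|
| $s\ge a$, or $q>2$ | $T^{-2s/(D+2a+2s)}$ |
| $s<a$ and $2<q'<2a/s$ | $T^{-2s/(D+2a+sq')}$ |
| $s<a$ and $q'>2a/s$ | $T^{-2s/(D+4a)}$ |

The first line is the rate for regression with errors in variables. The other two are slower, although the equation is uniformly well posed. For $a>0$, all three are slower than the observed-state rate, so no filter restores that rate uniformly over the class.

We also determine what compactness of the pricing operator, which CHL assume, contributes. The slow rates persist over the compact operators in the class. For each fixed compact operator, however, one can come arbitrarily close to the first line. The same is true uniformly over models with a common bound on the transition density.

Section 2 reviews related work. Section 3 presents the model, the estimators and the theorems. Section 4 concludes. The proofs are in the Appendix.

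## 2. Literature Review

With observed states, the closest work is CHL, later published as Cui, Hong and Li (2021). Our theorem references are to the working paper. Christensen (2017) and Escanciano et al. (2021) estimate eigenfunctions of pricing operators. For the related Bellman equation, Chen and Qi (2022) obtain minimax rates for sieve two-stage least squares, and Duan, Wang and Wainwright (2024) analyze kernel estimators. These papers do not allow measurement error. Our contribution concerns $a>0$.

In regression with errors in variables, Fan and Truong (1993) establish the rate $T^{-2s/(1+2a+2s)}$. Comte, Lacour and Rozenholc (2010) estimate the conditional mean and variance of a noisily observed autoregression. In these problems the response does not involve the unknown function.

Lacour (2008) estimates an $s$-smooth transition density of a noisily observed scalar chain at rate $T^{-2s/(2+4a+2s)}$. This is the bound that a plug-in solution of the Euler equation would inherit from the density estimate. Our Theorem 3.1(a) is faster for every $s$ and $a$, and it needs no transition density.

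Partial observation has also been studied in policy evaluation. Uehara et al. (2023) use functions of future observations as proxies for latent values. Hu and Wager (2023) find slow polynomial minimax rates for a scalar policy value. Their lower bound uses a ladder of hidden states with resets, a device that we also use. Our ladder must in addition keep the solution smooth and conceal a sign from additive noise at every rung. This produces the competition between $2a$ and $sq'$. We know of no earlier minimax result for the solution of an Euler equation under measurement error.

Several of our tools are classical. Unbiased deconvolution of test functions goes back to Stefanski and Carroll (1990), and Delaigle, Fan and Carroll (2009) apply it to local polynomial moments. Multi-step recursions appear in Sutton (1988), and coarse-to-fine iteration in Chow and Tsitsiklis (1991). Chisholm (1963) solves integral equations by rational extrapolation of the Neumann series. Miller (1970) studies analytic continuation under a prescribed bound.

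## 3. Methodology

### 3.1. Identification

Let $X_t\in\mathcal X=[0,1]^D$ be the state, and let $m_{t+1}$ be the stochastic discount factor multiplied by dividend growth. The P/D ratio solves

$$f(X_t)=E[m_{t+1}\{1+f(X_{t+1})\}\mid I_t],\tag{1}$$

where $I_t$ is generated by $(X_u,m_u)_{u\le t}$. The econometrician observes $m_1,\dots,m_T$ and

$$Y_t=X_t+\eta_t,\qquad t=0,\dots,T,\quad T\ge2.$$

Define

$$Av(x)=E[m_{t+1}v(X_{t+1})\mid X_t=x],\qquad Pv(x)=E[v(X_{t+1})\mid X_t=x].$$

We write $\|\cdot\|$ for the norm of $L^2(\mathcal X,dx)$ and its operator norm, and $|\cdot|$ for the Euclidean norm. Let $W^u$ be the $L^2$ Sobolev space of order $u$ on $\mathbb R^D$. For $v$ defined on $\mathcal X$, let $\|v\|_u$ be the infimum of the $W^u$ norms of its extensions. A single constant $B\ge2$ serves for all bounds on the model.

**Assumption 3.1.** *(A1) The process $(X_t,m_t)$ is strictly stationary, $0\le m_t\le B$, and the law of $(X_{t+1},m_{t+1})$ given $I_t$ depends only on $X_t$. (A2) $\|A^k\|\le B(1-1/B)^k$ for all $k\ge1$.*

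**Assumption 3.2.** *The law $F$ of $X_t$ has a density $p_X$ with $1/B\le p_X\le B$ on $\mathcal X$. If $\int v\,dF=0$, then $\|P^kv\|_{L^2(F)}\le B(1-1/B)^k\|v\|_{L^2(F)}$ for all $k\ge1$.*

Put

$$M_{t,k}=m_{t+1}\cdots m_{t+k},\qquad Z_{t,n}=\sum_{k=1}^nM_{t,k},\qquad Z_t=Z_{t,\infty}.$$

Thus $Z_t$ is the realized present value of dividends per unit of current dividend. By (A2), equation (1) has the unique square integrable solution

$$f^o=\sum_{k\ge1}A^k1,\qquad f^o(X_t)=E[Z_t\mid X_t].$$

These assumptions follow from those of CHL when the P/D ratio is nonnegative and the discount factor is a positive continuous function of the state.

**Proposition 1.** *Let $X_t$ be a stationary $\alpha$-mixing Markov chain whose density is bounded away from zero and infinity on $\mathcal X$. Let $m_{t+1}=m(X_{t+1})$ be bounded away from zero and infinity. If $A$ is compact on $L^2$ and (1) has a nonnegative solution in $L^2$, then Assumptions 3.1 and 3.2 hold for some $B$.*

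The next two conditions concern smoothness and the measurement error.

**Assumption 3.3.** *For some $s>0$, $\|f^o\|_s\le B$.*

**Assumption 3.4.** *The errors $\eta_t$ are i.i.d. and independent of the process $(X_t,m_t)$. Their characteristic function $\Phi_\eta$ is known, and $|\Phi_\eta(\omega)|\ge c_\eta(1+|\omega|)^{-a}$ for some $a\ge0$ and $c_\eta>0$.*

### 3.2. Estimation

Fix an integer $p>1+\max(s,a+D/2)$. Let $\varphi_*$ be the tensor product cardinal B-spline of degree $p$. For $K=2^l$, let $\varphi$ be the vector of those functions

$$\varphi_j(x)=K^{D/2}\varphi_*(Kx-j),\qquad j\in\mathbb Z^D,$$

that do not vanish identically on $\mathcal X$. Their restrictions to $\mathcal X$ span a space $\mathcal S_K$, and $\mathcal S_K\subset\mathcal S_{2K}$. The matrix $G=\int_{\mathcal X}\varphi\varphi'dx$ is known.

For $V\in W^p$ with Fourier transform $\mathcal FV$, define

$$\mathcal DV(y)=(2\pi)^{-D}\int e^{i\omega'y}\,\frac{\mathcal FV(\omega)}{\Phi_\eta(\omega)}\,d\omega.$$

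The integral converges absolutely because $p>a+D/2$. Fubini's theorem gives $E\,\mathcal DV(x+\eta_t)=V(x)$.

Let $\mathcal E$ be a linear extension operator with $\|\mathcal Ev\|_{W^u}\le C\|v\|_u$ for $0\le u\le p$. The operator of Stein (1970, Chapter VI) has this property, by interpolation between integer orders. Write $\tilde v=\mathcal D\mathcal Ev$.

The estimator refines a spline $v$ over successive segments of the sample. Its tuning consists of an exponent $\nu$, a constant $C_1\ge2$, and

$$\kappa=\frac1{2B^2},\qquad N=\lceil C_1K^\nu\rceil,\qquad J=\min\{j:(1-\kappa)^j\le4^{-s}/2\}.$$

A step at resolution $K$ uses the next $2N+n$ dates $t_0+1,\dots,t_0+2N+n$, where the horizon $n$ is specified below. We write "ave" for the average over $t=t_0+N+1,\dots,t_0+2N$.

The first stage of a step estimates $b^o=E[\varphi(X_t)f^o(X_t)]$ by one of three rules.

*Rule I (recursion).* Let $n$ be the least positive integer with $B(1-1/B)^n\le\kappa$. Set

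$$\hat b=\operatorname{ave}\ \mathcal D\varphi(Y_t)\{Z_{t,n}+M_{t,n}\tilde v(Y_{t+n})\}.$$

*Rule II (truncation).* Given $q>1$, let $n$ be the least positive integer with $B(1-1/B)^n\le K^{-s}$. Set

$$\hat b=\operatorname{ave}\ \mathcal D\varphi(Y_t)\min\{Z_{t,n},K^{s/(q-1)}\}.$$

*Rule III (extrapolation).* Given $\delta>0$, choose $R>1$ so large that $\vartheta=\log R/\log(2BR)$ satisfies $(2s+\delta)\vartheta>2s$. Let $n=\lceil\log_2N\rceil$, and form the polynomial

$$\hat\beta(z)=\sum_{k=1}^nz^k\operatorname{ave}\ \mathcal D\varphi(Y_t)M_{t,k}.$$

Consider pairs of a vector function $U$ and a scalar function $V$, analytic and bounded by $\log(3K)$ on $|z|<R$, with $V(1)=1$. Let $(\hat U,\hat V)$ minimize

$$\sup_{|z|=1/(2B)}|U(z)-V(z)\hat\beta(z)|,$$

and set $\hat b=\operatorname{Re}\hat U(1)$. The feasible set is compact by Montel's theorem, so a measurable minimizer exists.

The second stage is common to the three rules. It computes $\hat c_j=\operatorname{ave}\,\widetilde{(\varphi_jv)}(Y_t)$ and updates

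$$v^\dagger=v+B^{-1}\varphi'G^{-1}(\hat b-\hat c),\qquad v^+=\frac{v^\dagger}{\max(1,\|v^\dagger\|/B)}.\tag{2}$$

Start from $v=0$, and take $J$ steps at each of $K=1,2,4,\dots$. The estimator $\hat f$ is the spline obtained at the end of the last completed resolution, or zero if none is completed.

### 3.3. Asymptotics

Rule II uses a condition on the tail of the realized present value.

**Assumption 3.5.** *For some $q>1$ and all $z>0$, $\Pr(Z_t>z\mid X_t)\le Bz^{-q}$ almost surely.*

Remark: A bounded discount factor does not give $Z_t$ a light tail. For i.i.d. $m_t$, the tail index is typically the positive root of $Em_t^q=1$ (Kesten, 1973). This root can be close to one when $Em_t$ is close to one.

Write $\mathrm{IMSE}(\hat f)=E\int(\hat f-f^o)^2dF$, and define

$$\nu_0=D+2a+2s,\qquad\nu_1=D+2a+2\max(s,a),\qquad\nu_2=D+2a+s\max(2,q').$$

Then $\nu^*=\min(\nu_1,\nu_2)$. Unless stated otherwise, constants depend only on $B,D,s,q,\delta,p$ and the error law. We take $C_1$ to be a sufficiently large constant of this kind.

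**Theorem 3.1 (Convergence Rates).** *Let Assumptions 3.1–3.4 hold.*

*(a) Rule I with $\nu=\nu_1$ gives $\mathrm{IMSE}(\hat f)\le CT^{-2s/\nu_1}$.*

*(b) If also $a>0$ and Assumption 3.5 holds, Rule II with $\nu=\nu_2$ gives $\mathrm{IMSE}(\hat f)\le CT^{-2s/\nu_2}$ for $q\ne2$. For $q=2$, the bound has an additional factor $\log T$.*

With $\eta_t=0$, $D=1$ and $s=2d$, part (a) is the rate of CHL. For the lower bound, the error must have order exactly $a$.

**Assumption 3.6.** *Either $a=0$ and $\eta_t=0$, or $a>0$ and the following hold.*

*(i) $|\Phi_\eta(\omega)|\le C(1+|\omega|)^{-a}$.*

*(ii) The error has a density $p_\eta$ that is bounded away from zero on bounded sets.*

*(iii) Outside some ball, $p_\eta$ has continuous partial derivatives up to order $\lceil a\rceil$, each bounded in absolute value by $Cp_\eta$.*

Remark: The scalar Laplace law satisfies Assumptions 3.4 and 3.6 with $a=2$. The law with $\Phi_\eta(\omega)=(1+|\omega|^2)^{-a/2}$ satisfies them for any $a>0$ and any $D$.

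Fix the error law. Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.3, and let $\mathcal P_q$ be the subclass that also satisfies Assumption 3.5. For a class $\mathcal Q$, put

$$\mathcal R_T(\mathcal Q)=\inf_{\hat f}\ \sup_{\mathcal Q}\ \mathrm{IMSE}(\hat f),$$

where the infimum is over all estimators.

**Theorem 3.2 (Minimax Rates).** *Let Assumptions 3.4 and 3.6 hold, let $s>0$ and $q>1$, and let $B$ exceed a constant depending on $D,s,q$ and the error law. Then, as $T\to\infty$,*

$$\mathcal R_T(\mathcal P)\asymp T^{-2s/\nu_1},\qquad\mathcal R_T(\mathcal P_q)\asymp T^{-2s/\nu^*},$$

*except that the second relation is asserted only up to a power of $\log T$ when $a>s$ and $q'\in\{2,2a/s\}$. The lower bounds remain valid when $A$ is required to have finite rank.*

In the least favorable models, the current state influences a hidden sign. The sign is carried for about $\log T$ periods in fine spatial detail of the state, and only then affects the discount factor. Measurement error conceals the early periods, and the late periods are rarely reached. The rank of $A$ grows with $T$ in this construction. The next theorem shows that some such growth is necessary.

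**Theorem 3.3 (Compact Operators).**

*(a) Let Assumptions 3.1–3.4 hold and let $A$ be compact. For every $\delta>0$, Rule III with $\nu=\nu_0+\delta$ gives*

$$\mathrm{IMSE}(\hat f)\le C_AT^{-2s/(\nu_0+\delta)}.$$

*The constant depends on $A$ only through an upper bound on the number of its singular values above $1/(2R)$. The estimator does not use that bound.*

*(b) Under the conditions of Theorem 3.2, let $\mathcal Q$ consist of the models in $\mathcal P$ whose transition density exists and is bounded by $B$. Then, for every $\delta>0$ and all large $T$,*

$$cT^{-2s/\nu_0}\le\mathcal R_T(\mathcal Q)\le CT^{-2s/(\nu_0+\delta)}.$$

### 3.4. Implementation

For scalar Laplace errors with $\Phi_\eta(\omega)=(1+\varsigma^2\omega^2)^{-1}$, deconvolution is explicit: $\mathcal DV=V-\varsigma^2V''$. The update (2) inverts only the known banded matrix $G$.

In the range $0<s\le a$, Rule I needs no knowledge of $s$. There $\nu_1=D+4a$, and the values of $p$, $C_1$ and $J$ chosen for $s=a$ meet the requirements of the proof for every smaller $s$. One estimator therefore attains $T^{-2s/(D+4a)}$ throughout this range.

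Theorem 3.1(a) also covers an unobserved discount factor $m_{t+1}=m(X_{t+1})$, where $m$ is known and infinitely differentiable on $\mathcal X$. In Rule I, replace $m_{t+n}\tilde v(Y_{t+n})$ by $\widetilde{(mv)}(Y_{t+n})$, and every other $m_{t+k}$ by $\tilde m(Y_{t+k})$. Independence of the errors leaves the mean unchanged. Since $\tilde m$ is bounded and $\|mv\|_u\le C\|v\|_u$, the same proof applies, with constants that also depend on $m$.

## 4. Conclusion

For stable, mixing models on a cube with known ordinary smooth measurement error, we have extended the rate theorem of CHL to latent states and found the minimax exponent. The P/D ratio can be estimated as accurately as a regression function with errors in variables when $s\ge a$ or $q>2$. When $s<a$ and $q<2$, the recursion has a polynomial cost in the worst case. A uniform bound on the transition density removes that cost from the exponent.

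Our estimators are iterative and use known class constants, and we derive no limiting distribution. Gaussian errors and unknown error laws are not covered. The lower bounds allow a general observed discount factor, which takes the values 0 and 2 in our construction. A particular preference specification may permit faster rates.

## References

Chen, X., Qi, Z., 2022. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.

Chisholm, J. S. R., 1963. Solution of linear integral equations using Padé approximants. Journal of Mathematical Physics 4.

Chow, C.-S., Tsitsiklis, J. N., 1991. An optimal one-way multigrid algorithm for discrete-time stochastic control. IEEE Transactions on Automatic Control 36.

Christensen, T. M., 2017. Nonparametric stochastic discount factor decomposition. Econometrica 85.

Comte, F., Lacour, C., Rozenholc, Y., 2010. Adaptive estimation of the dynamics of a discrete time stochastic volatility model. Journal of Econometrics 154.

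Cui, L., Hong, Y., Li, Y. Solving asset pricing models via nonparametric two-stage penalized B-spline regression. Working paper.

Cui, L., Hong, Y., Li, Y., 2021. Solving Euler equations via two-stage nonparametric penalized splines. Journal of Econometrics 222.

Delaigle, A., Fan, J., Carroll, R. J., 2009. A design-adaptive local polynomial estimator for the errors-in-variables problem. Journal of the American Statistical Association 104.

Duan, Y., Wang, M., Wainwright, M. J., 2024. Optimal policy evaluation using kernel-based temporal difference methods. Annals of Statistics 52.

Escanciano, J. C., Hoderlein, S., Lewbel, A., Linton, O., Srisuma, S., 2021. Nonparametric Euler equation identification and estimation. Econometric Theory 37.

Fan, J., Truong, Y. K., 1993. Nonparametric regression with errors in variables. Annals of Statistics 21.

Hu, Y., Wager, S., 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Annals of Statistics 51.

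Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. Acta Mathematica 131.

Lacour, C., 2008. Least squares type estimation of the transition density of a particular hidden Markov chain. Electronic Journal of Statistics 2.

Meyer, Y., 1992. Wavelets and Operators. Cambridge University Press.

Miller, K., 1970. Least squares methods for ill-posed problems with a prescribed bound. SIAM Journal on Mathematical Analysis 1.

Stefanski, L. A., Carroll, R. J., 1990. Deconvoluting kernel density estimators. Statistics 21.

Stein, E. M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

Sutton, R. S., 1988. Learning to predict by the methods of temporal differences. Machine Learning 3.

Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer.

Uehara, M., et al., 2023. Future-dependent value-based off-policy evaluation in POMDPs. Advances in Neural Information Processing Systems 36.

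## Appendix: Mathematical Proofs

### A.1. Upper Bounds

Assumptions 3.1–3.4 are in force in this subsection. Let $\Pi_K$ be the orthogonal projection of $L^2(\mathcal X,dx)$ onto $\mathcal S_K$, and put $Sw=\int_{\mathcal X}\varphi\,w\,p_X\,dx$. Thus $b^o=Sf^o$.

**Lemma A.1.** *Let $v=\varphi'\theta\in\mathcal S_K$ and $0\le u\le p$. Then*

*(a) $\|v\|\asymp|\theta|$, $\|v\|_u\le CK^u\|v\|$, and $\sum_j\|\varphi_jv\|_u^2\le CK^{2u+D}\|v\|^2$;*

*(b) $\|f^o-\Pi_Kf^o\|\le CK^{-s}$ and $\|v\|_a\le CK^{(a-s)_+}+CK^a\|v-f^o\|$;*

*(c) if $\|w\|_p<\infty$, then $E\tilde w(Y_t)^2\le C\|w\|_a^2$ and $\sup|\tilde w|\le C\|w\|_p$;*

*(d) $\sup|\varphi|^2\le CK^D$ and $\sup|\mathcal D\varphi|^2\le CK^{2a+D}$.*

**Proof of Lemma A.1.** (a) The B-splines active on a grid cell are linearly independent there. Rescaling and summing over the cells of $\mathcal X$ gives $\|v\|\asymp|\theta|$. Bounded overlap gives $\|\varphi'\theta\|_{W^u}\le CK^u|\theta|$ for $u=0$ and $u=p$, and interpolation covers the other $u$. Finally, $\|\varphi_i\varphi_j\|_{W^u}\le CK^{u+D/2}$ by scaling, and each $\varphi_j$ overlaps boundedly many $\varphi_i$.

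(b) For $V\in L^2(\mathbb R^D)$, let $V_l$ be its orthogonal projection onto the cardinal splines of degree $p$ and mesh $2^{-l}$, with $V_{-1}=0$. The multiresolution characterization of Sobolev spaces (Meyer, 1992, Chapter 2) states that

$$\|V\|_{W^u}^2\asymp\sum_{l\ge0}4^{lu}\|V_l-V_{l-1}\|_{L^2}^2,\qquad0\le u<p-1.$$

Take an extension $V$ of $f^o$ with $\|V\|_{W^s}\le2B$, and let $K=2^l$. Then $\|V-V_l\|_{L^2}\le CK^{-s}$ and $\|V_l\|_{W^a}\le CK^{(a-s)_+}$. The restriction of $V_l$ lies in $\mathcal S_K$, which proves the first claim. Applying (a) to $v-V_l$ proves the second.

(c) The density of $Y_t$ is at most $B$, so the first bound follows from Plancherel's identity and Assumption 3.4. The second follows from Cauchy–Schwarz in the definition of $\mathcal D$.

(d) The first bound follows from bounded overlap. For the second, write $\mathcal D\varphi_j(y)=K^{D/2}g(Ky-j)$, where

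$$|\mathcal Fg(\omega)|=\frac{|\mathcal F\varphi_*(\omega)|}{|\Phi_\eta(K\omega)|}\le CK^a\prod_{i=1}^D(1+|\omega_i|)^{a-p-1}.$$

The numbers $g(x-j)$, $j\in\mathbb Z^D$, are the Fourier coefficients of the $2\pi$-periodization of $e^{i\omega'x}\mathcal Fg(\omega)$. This periodization is bounded by $CK^a$ because $p>a$. Parseval's identity gives $\sum_jg(x-j)^2\le CK^{2a}$. □

By part (a),

$$|Sw|\le C\|w\|,\qquad\|\varphi'G^{-1}y\|\le C|y|,\qquad\varphi'G^{-1}Sw=\Pi_K(p_Xw).\tag{3}$$

Let $\mathcal H_t=\sigma(X_u,m_u,\eta_u:u\le t)$ and $\mathcal G_t=\sigma(X_u,m_{u+1},\eta_u:u\ge t)$.

**Lemma A.2.** *(a) If $k\ge1$, $\xi\in L^2(\mathcal H_t)$ and $\xi'\in L^2(\mathcal G_{t+k})$, then*

$$|\operatorname{cov}(\xi,\xi')|\le B(1-1/B)^k\operatorname{sd}(\xi)\operatorname{sd}(\xi').$$

*(b) If $\xi_t$ is a stationary vector sequence measurable with respect to $\mathcal G_t\cap\mathcal H_{t+n}$, with $n\ge1$, then*

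$$E|\operatorname{ave}\xi_t-E\xi_t|^2\le CnN^{-1}E|\xi_t|^2.$$

**Proof of Lemma A.2.** Center $\xi'$, and put $w(x)=E[\xi'\mid X_{t+k}=x]$. The Markov property and independence of the errors give $E[\xi'\mid\mathcal H_t]=P^kw(X_t)$. Assumption 3.2 now gives (a). For (b), treat each coordinate separately. Bound covariances at lags up to $n$ by the variance, and use (a) at longer lags. □

**Lemma A.3.** *Under the conditions of Theorem 3.1(b), Rule II satisfies $E|\hat b-b^o|^2\le CK^{-2s}$, with an additional factor $\log(3K)$ if $q=2$.*

**Proof of Lemma A.3.** Put $z=K^{s/(q-1)}$, $\bar Z_t=\min(Z_{t,n},z)$ and $w(x)=E[\bar Z_t\mid X_t=x]$. Then $E\hat b=Sw$. Since $0\le Z_t-\bar Z_t\le(Z_t-z)_++Z_t-Z_{t,n}$,

$$0\le f^o-w\le\frac{Bz^{1-q}}{q-1}+A^nf^o.$$

Hence $|E\hat b-b^o|\le CK^{-s}$ by (3).

Split each summand into $\varphi(X_t)\bar Z_t$ and $\{\mathcal D\varphi(Y_t)-\varphi(X_t)\}\bar Z_t$. Given the whole process $(X_t,m_t)$, the second terms are independent and centered. Lemmas A.1(d) and A.2(b) therefore give

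$$E|\hat b-E\hat b|^2\le CN^{-1}(nK^D+K^{2a+D})E\bar Z_t^2.$$

Here $n\le C\log(3K)\le CK^{2a}$, because $a>0$. Integrating the tail bound gives $E\bar Z_t^2\le Cz^{(2-q)_+}$ for $q\ne2$, and $E\bar Z_t^2\le C\log(3K)$ for $q=2$. The result follows from $z^{(2-q)_+}=K^{s\max(2,q')-2s}$ and $N\ge K^{\nu_2}$. □

**Lemma A.4.** *Under the conditions of Theorem 3.3(a), Rule III satisfies $E|\hat b-b^o|^2\le C_AK^{-2s}$.*

**Proof of Lemma A.4.** For $|z|\le1$, put

$$\beta(z)=\sum_{k\ge1}z^kSA^k1=S\{(I-zA)^{-1}-I\}1,$$

so that $\beta(1)=b^o$. Let $\Delta=\sup_{|z|=1/(2B)}|\hat\beta(z)-\beta(z)|$. For $k\le n$, the $k$th coefficient of $\hat\beta$ is unbiased, and its mean squared error is at most $CkB^{2k}K^{2a+D}/N$. Minkowski's inequality gives

$$E\Delta^2\le C(K^{2a+D}/N+4^{-n})\le CK^{-2s-\delta}.\tag{4}$$

We next represent $\beta$ as a ratio of analytic functions. Suppose that at most $k_0\ge1$ singular values of $A$ exceed $1/(2R)$. The singular value decomposition gives $A=L_1L_2+A_0$, where

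$$L_2:L^2\to\mathbb C^{k_0},\qquad\|L_2\|\le1,\qquad\|L_1\|\le B,\qquad\|A_0\|\le1/(2R).$$

Put $Q(z)=(I-zA_0)^{-1}$ and $\Gamma(z)=I-zL_2Q(z)L_1$. Both are analytic on $|z|<R$, with norms at most $2$ and $1+2RB$ respectively. For $|z|\le1$, direct multiplication verifies

$$\Gamma^{-1}=I+zL_2(I-zA)^{-1}L_1,\qquad(I-zA)^{-1}=Q+zQL_1\Gamma^{-1}L_2Q.$$

Since $\|(I-A)^{-1}\|\le B^2$, the first identity gives $|\det\Gamma(1)|\ge(1+B^3)^{-k_0}$.

Define $V^o=\det\Gamma/\det\Gamma(1)$ and $U^o=V^o\beta$. By the second identity and the adjugate formula, $U^o$ extends analytically to $|z|<R$. Both functions are bounded there by a constant $\Lambda_0$ that depends on $A$ only through $k_0$, and not on $K$.

Write $\Lambda=\log(3K)$, and first suppose $\Lambda\ge\Lambda_0$. Then $(U^o,V^o)$ is feasible, and its criterion is at most $\Lambda\Delta$. Consequently $|\hat U-\hat V\beta|\le2\Lambda\Delta$ on $|z|=1/(2B)$.

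The analytic function $V^o\hat U-\hat VU^o$ is thus bounded by $2\Lambda^2\Delta$ on that circle, and by $2\Lambda^2$ on $|z|<R$. At $z=1$ it equals $\hat U(1)-b^o$. Hadamard's three-circles theorem, applied to its inner product with each unit vector, gives

$$|\hat b-b^o|\le2\Lambda^2\Delta^\vartheta.$$

By (4) and Jensen's inequality,

$$E|\hat b-b^o|^2\le C\Lambda^4K^{-(2s+\delta)\vartheta}\le CK^{-2s}.$$

If $\Lambda<\Lambda_0$, then $K\le e^{\Lambda_0}$ and $|\hat b|\le\Lambda_0$. The claim then holds after enlarging $C_A$. □

**Lemma A.5.** *Under the conditions of Theorem 3.1 or Theorem 3.3(a), every step at resolution $K$ satisfies*

$$E\|v^+-f^o\|^2\le(1-\kappa)E\|v-f^o\|^2+CK^{-2s}.\tag{5}$$

*For Rule II with $q=2$, the last term has an additional factor $\log(3K)$. For Rule III, its constant is $C_A$.*

**Proof of Lemma A.5.** The second operation in (2) is the projection onto a ball containing $f^o$. It therefore suffices to bound $E\|v^\dagger-f^o\|^2$.

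Consider Rule I, and first let $v\in\mathcal S_K$ be nonrandom with $\|v\|\le B$. Put $e=v-f^o$. The errors at dates $t$ and $t+n$ are independent, so

$$E\hat b=S\Big(\sum_{k=1}^nA^k1+A^nv\Big)=S(f^o+A^ne),\qquad E\hat c=Sv.$$

By (3),

$$Ev^\dagger-f^o=\Pi_K\{(1-p_X/B)e+(p_X/B)A^ne\}-(I-\Pi_K)f^o.$$

The two terms are orthogonal. Also $0\le1-p_X/B\le1-2\kappa$ and $\|A^n\|\le\kappa$. Hence

$$\|Ev^\dagger-f^o\|^2\le(1-\kappa)^2\|e\|^2+CK^{-2s}.$$

The horizon $n$ is constant, so $Z_{t,n}$ and $M_{t,n}$ are bounded. Lemmas A.1 and A.2(b) give

$$\begin{aligned}
E\|v^\dagger-Ev^\dagger\|^2&\le CN^{-1}K^{2a+D}(1+\|v\|_a^2)\\
&\le CN^{-1}\{K^{2a+D+2(a-s)_+}+K^{4a+D}\|e\|^2\}\\
&\le(C/C_1)(K^{-2s}+\|e\|^2).
\end{aligned}$$

Choose $C_1$ so that the last coefficient of $\|e\|^2$ is at most $\kappa(1-\kappa)$. Then

$$E\|v^\dagger-f^o\|^2\le(1-\kappa)\|e\|^2+CK^{-2s}.\tag{6}$$

In the algorithm, $v=\varphi'\theta$ is $\mathcal H_{t_0}$-measurable and $|\theta|\le C$. The loss $\|v^\dagger-f^o\|^2$ is a polynomial of degree at most two in $\theta$. It has at most $CK^{2D}$ coefficients. They are $\mathcal G_{t_0+N}$-measurable, and Lemma A.1 bounds them by $CK^C$.

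Apply Lemma A.2(a) to each monomial and its coefficient. Replacing all coefficients by their expectations changes the expected loss by at most $CK^C(1-1/B)^N$. This is at most $CK^{-2s}$ because $N\ge K$. Integrating (6) over $v$ proves (5).

For Rules II and III, let $v^\circ$ denote $v^\dagger$ computed with $b^o$ in place of $\hat b$. The preceding argument applies to $v^\circ$, without the term $A^ne$ and with variance at most $CK^{2a+D}/N\le CK^{-2s}$. It yields

$$E\|v^\circ-f^o\|^2\le(1-2\kappa)^2E\|v-f^o\|^2+CK^{-2s}.$$

By (3),

$$\|v^\dagger-f^o\|^2\le(1+\kappa)\|v^\circ-f^o\|^2+C|\hat b-b^o|^2.$$

Since $(1+\kappa)(1-2\kappa)^2\le1-\kappa$, Lemmas A.3 and A.4 complete the proof. □

**Proof of Theorems 3.1 and 3.3(a).** Let $r_l$ be the expected squared $L^2$ error after resolution $2^l$, with $r_{-1}=\|f^o\|^2\le B^2$. Lemma A.5 and the choice of $J$ give

$$r_l\le\tfrac12\,4^{-s}r_{l-1}+C4^{-ls}.$$

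Therefore $r_l\le C4^{-ls}$, with an additional factor $l+1$ for Rule II with $q=2$.

Under each rule $n\le CN$, so the resolutions up to $2^l$ use at most $C2^{l\nu}$ dates. The last completed resolution thus satisfies $K\asymp T^{1/\nu}$. If none is completed, $T$ is bounded and the result is immediate. Finally, $p_X\le B$ converts the $L^2$ bound into the IMSE bound. □

### A.2. Lower Bounds

Assumptions 3.4 and 3.6 are in force in this subsection, and constants do not depend on $B$. Put $r=\max(1,\lceil a\rceil)$, and let $e_1$ be the first coordinate vector. Define

$$\psi(x)=\sum_{i=0}^r(-1)^i\binom ri\psi_*\Big(x-\frac{i\,e_1}{r+2}\Big).$$

Here $\psi_*\ge0$ is a nonzero smooth bump, chosen so that the translates have disjoint supports in $(0,1)^D$ and $|\psi|\le1/2$. Since $\psi$ is an $r$th difference, $\psi=\partial_1^r\Psi$ for a smooth $\Psi$ supported in $(0,1)^D$. In particular, $\int\psi=0$.

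Choose a smooth $\chi$ supported in $(0,1)^D$, with $|\chi|\le1$ and $\chi=\operatorname{sign}\psi$ wherever $\psi\ne0$. A *copy* of $\psi$ on the cube $x_0+[0,h]^D$ means $\psi((\cdot-x_0)/h)$, and likewise for $\chi$.

**Lemma A.6.** *Let $a>0$. Let $u$ be a sum of copies of $\psi$ on nonoverlapping cubes of side $h$ in $\mathcal X$. For every probability density $g$ on $\mathcal X$,*

$$\int\frac{(u*p_\eta)^2}{g*p_\eta}\le Ch^{2a}\|u\|^2.$$

**Proof of Lemma A.6.** We have $u=h^r\partial_1^rU$, where $U$ is supported in $\mathcal X$ and $\|U\|\le C\|u\|$. By Assumption 3.6(i) and Hölder's inequality in the Fourier domain,

$$\|u*p_\eta\|_{L^2}\le C\|u\|_{W^{-a}}\le C\|u\|^{1-a/r}\|u\|_{W^{-r}}^{a/r}\le Ch^a\|u\|.$$

On any fixed ball, $g*p_\eta\ge c$ by (ii). This bounds the integral over the ball.

Outside a large enough ball, (iii) bounds $\nabla\log p_\eta$. Hence $p_\eta(y-x)\asymp p_\eta(y)$ uniformly in $x\in\mathcal X$. For such $y$,

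$$g*p_\eta(y)\ge cp_\eta(y),\qquad|u*p_\eta(y)|=h^r|U*\partial_1^rp_\eta(y)|\le Ch^r\|u\|p_\eta(y).$$

Integration completes the proof, since $r\ge a$ and $h\le1$. □

We now construct the least favorable models. Put

$$\gamma=2^{-q},\qquad\lambda=2\gamma<1,\qquad\text{so that}\quad\gamma=\lambda^{q'}.$$

The construction has parameters $n\ge1$, $h\le1/4$ and $\epsilon\le1$, which will satisfy

$$\epsilon\lambda^n\le(4h)^s.\tag{7}$$

Cut $\mathcal X$ along the first coordinate into slabs $\mathcal X_0,\dots,\mathcal X_{n+1}$ of widths $w_j$. Take $w_0=1/4$ and

$$w_j=\frac1{10\,d_j^4},\qquad d_j=\min(j,n+1-j),\qquad1\le j\le n.$$

The remaining width $w_{n+1}$ is at least $1/2$. Uniformly in $n$,

$$\sum_jw_j^{1/2}\le C,\qquad w_i/w_j\le C(1+|i-j|)^4.\tag{8}$$

For $1\le j\le n$, let $h_j=c_1\lambda^{(n-j)/s}$. Since $d_j\le n-j+1$, we can choose $c_1>0$ independently of $n$ so that $h_j\le w_j$. Place a maximal grid of cubes of side $h_j$ in $\mathcal X_j$. They fill at least a fraction $2^{-D}$ of the slab.

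Let $\psi_j$ and $\chi_j$ be the sums of the copies of $\psi$ and $\chi$ on these cubes. Let $g_j^+$ and $g_j^-$ be the positive and negative parts of $\psi_j$, normalized to be densities. The two normalizing constants are equal and of order $w_j$. Therefore

$$g_j^\pm\le C/w_j,\qquad\chi_j=\pm1\ \text{ wherever }g_j^\pm>0.\tag{9}$$

Place a maximal grid of cubes of side $h$ in $\mathcal X_0$. Let $\psi_{0,1},\dots,\psi_{0,L}$ be the copies of $\psi$ on them, where $L\asymp h^{-D}$. For $\tau\in\{0,1\}^L$, put

$$\chi_0=\epsilon\sum_{i=1}^L\tau_i\psi_{0,i}.$$

Model $\tau$ moves from $X_t=x$ as follows.

- If $x\in\mathcal X_j$ with $0\le j<n$, then with probability $\gamma$ we set $m_{t+1}=2$ and draw $X_{t+1}$ from the density $\frac{1+\chi_j(x)}2g_{j+1}^++\frac{1-\chi_j(x)}2g_{j+1}^-$.
- If $x\in\mathcal X_n\cup\mathcal X_{n+1}$, then with probability $\gamma\{1+\chi_n(x)/2\}$ we set $m_{t+1}=2$ and draw $X_{t+1}$ uniformly on $\mathcal X_{n+1}$.
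- With the remaining probability, which is at least $1/4$, we set $m_{t+1}=0$ and draw $X_{t+1}$ uniformly on $\mathcal X$. We call this a reset.

**Lemma A.7.** *Under (7), the stationary version of every model $\tau$ belongs to $\mathcal P_q$ for all $B\ge B_0$, where $B_0$ does not depend on $n,h,\epsilon,\tau$. Its stationary law $F$ does not depend on $\tau$, its operator $A$ has finite rank, and its P/D ratio is*

$$f_\tau=\frac{\lambda}{1-\lambda}\Big(1+\frac12\sum_{j=0}^n\lambda^{n-j}\chi_j\Big).\tag{10}$$

*If $n=1$, its transition density is at most $B_0$.*

**Proof of Lemma A.7.** *Stationary law and mixing.* The resets give a unique stationary law, and it has a density $p_X\ge1/4$. The map $v\mapsto P^kv-\int v\,dF$ has norm at most $2(3/4)^k$ on $L^\infty(F)$, and at most $2$ on $L^1(F)$. By the Riesz–Thorin theorem, its norm on $L^2(F)$ is at most $2(3/4)^{k/2}$.

The slab $\mathcal X_0$ is entered only by resets, so $p_X$ is constant there and at most $1$. Since $\int\chi_0=0$, the stationary law for $\tau=0$ is stationary for every $\tau$.

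For $1\le j\le n$, we have $F(\mathcal X_j)\le w_j+\gamma F(\mathcal X_{j-1})$. Thus (8) gives

$$F(\mathcal X_j)\le\sum_{i\le j}\gamma^{j-i}w_i\le Cw_j.$$

By (8) and (9), $p_X\le1+CF(\mathcal X_{j-1})/w_j\le C$ on $\mathcal X_j$. On $\mathcal X_{n+1}$, $p_X\le3$.

*Operator and tail.* From any state, the probability of $k$ steps without a reset is at most $\frac32\gamma^k$. If exactly $k$ steps precede the first reset, then $Z_t<2^{k+1}$. This proves Assumption 3.5.

After $k$ steps without a reset from $\mathcal X_j$, the state lies in $\mathcal X_i$, where $i=\min(j+k,n+1)$. Its conditional density is at most $C/w_i$. Hence $|A^kv|\le C\lambda^kw_i^{-1/2}\|v1_{\mathcal X_i}\|$ on $\mathcal X_j$. Squaring, integrating and using (8), we obtain

$$\|A^kv\|^2\le C\lambda^{2k}\Big(\sum_{j+k\le n}\frac{w_j}{w_{j+k}}\|v1_{\mathcal X_{j+k}}\|^2+\|v\|^2\Big)\le C\lambda^{2k}(1+k)^4\|v\|^2.$$

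This proves (A2) for large $B$. The function $Av$ depends on finitely many integrals of $v$, so $A$ has finite rank. The transition density bound for $n=1$ follows from (9).

*Solution and smoothness.* The transition rules and (9) give

$$A1=\lambda(1+\chi_n/2),\qquad A\chi_j=\lambda\chi_{j-1}\quad(1\le j\le n),\qquad A\chi_0=0.$$

Substitution shows that (10) satisfies $f_\tau=A(1+f_\tau)$.

For $j\ge1$, $\|\chi_j\|_{W^u}\le Cw_j^{1/2}h_j^{-u}$ at integer orders $u\le\lceil s\rceil$, and hence at $u=s$ by interpolation. Likewise $\|\chi_0\|_{W^s}\le C\epsilon h^{-s}$. By (7) and (8),

$$\|f_\tau\|_s\le C\Big(1+\epsilon\lambda^nh^{-s}+c_1^{-s}\sum_jw_j^{1/2}\Big)\le C.\qquad\square$$

**Lemma A.8.** *Let $\tau$ and $\tau'$ differ in one coordinate. The Kullback–Leibler divergence between their laws of the data is at most*

$$CT\epsilon^2h^{2a+D}\iota_n,$$

*where $\iota_n\le2$. If $a>0$, then also*

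$$\iota_n\le C\lambda^{n\min(q',\,2a/s)},$$

*with an additional factor $n^5$ when $q'=2a/s$.*

**Proof of Lemma A.8.** Cut the trajectory into excursions at the resets. For each excursion, record its starting slab and all its values of $Y$ and $m$. These records are independent, and the data are a function of the first $T+1$ of them. It suffices to bound the divergence for one record.

The law of the starting slab does not depend on $\tau$, by Lemma A.7. Neither does the law of a record that starts outside $\mathcal X_0$. So condition on a start in $\mathcal X_0$, and label the starting date $0$. Then $X_0$ has density $g_0=4\cdot1_{\mathcal X_0}$. This holds for the first excursion too, because $p_X$ is constant on $\mathcal X_0$.

Draw a sign $\sigma\in\{-1,1\}$ with $E[\sigma\mid X_0]=\chi_0(X_0)$. By (9), the excursion can be generated by drawing $X_j$ independently from $g_j^\sigma$, $j=1,\dots,n$, until a reset occurs. Its continuation beyond date $n$ depends on $X_n$ only through $\chi_n(X_n)=\sigma$.

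Let $O$ be the record with $Y_0$ removed. Given $\sigma=\pm1$, it is independent of $(X_0,Y_0)$, and its law $Q_\pm$ does not depend on $\tau$. Put $\bar Q=(Q_++Q_-)/2$. The joint law of $(Y_0,O)$ is

$$(g_0*p_\eta)(y)\,dy\,\bar Q(do)+2(\chi_0*p_\eta)(y)\,dy\,(Q_+-Q_-)(do),$$

where convolution means the identity if $\eta_t=0$. Since $|\chi_0|\le1/2$, this measure is at least half its first term.

Suppose $\tau$ and $\tau'$ differ in coordinate $i$. Their chi-squared divergence, which bounds the Kullback–Leibler divergence, is then at most

$$C\epsilon^2\int\frac{(\psi_{0,i}*p_\eta)^2}{g_0*p_\eta}\ \int\frac{(dQ_+-dQ_-)^2}{d\bar Q}.$$

The first integral is at most $Ch^{2a+D}$, by Lemma A.6 if $a>0$ and directly if $\eta_t=0$. The second is at most $4\iota_n$, where

$$\iota_n=\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2\le2.$$

This proves the first claim.

Now let $a>0$. The number of slabs among $\mathcal X_1,\dots,\mathcal X_n$ that the excursion reaches has the same law under both signs, and it is at least $j$ with probability $\gamma^j$. Given this number and the sign, the corresponding $Y_j$ and the continuation beyond date $n$ are independent. Squared Hellinger distance is subadditive over product measures. Therefore

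$$\iota_n\le\sum_{j=1}^n\gamma^j\int\frac{\{(g_j^+-g_j^-)*p_\eta\}^2}{g_j^+*p_\eta}+2\gamma^n.$$

By Lemma A.6, the $j$th integral is at most $Ch_j^{2a}/w_j$. With $\alpha=\lambda^{2a/s}$, it follows that

$$\iota_n\le C\sum_{j=1}^nd_j^4\gamma^j\alpha^{n-j}+2\gamma^n.$$

If $\gamma<\alpha$, use $d_j\le j$ to bound this by $C\alpha^n$. If $\gamma>\alpha$, use $d_j\le n+1-j$ to bound it by $C\gamma^n$. If $\gamma=\alpha$, it is at most $Cn^5\gamma^n$. The second claim follows because $\gamma=\lambda^{q'}$. □

**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.1. For $\mathcal P$, use Rule I. For $\mathcal P_q$, use Rule I if $\nu_1\le\nu_2$, and Rule II otherwise.

For the lower bounds, we use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). It states that if all neighboring laws on $\{0,1\}^L$ have Kullback–Leibler divergence at most $1/2$, then every estimator of $\tau$ has maximal expected Hamming loss at least $L/4$.

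By (10), the restriction of $f_\tau$ to the $i$th cube of $\mathcal X_0$ depends only on $\tau_i$. Its two possible values are at squared $L^2$ distance $c\epsilon^2\lambda^{2n}h^D$. Given $\hat f$, estimate $\tau_i$ by the closer value. Since $p_X\ge1/4$ and $L\asymp h^{-D}$, we obtain

$$\inf_{\hat f}\max_\tau\mathrm{IMSE}(\hat f)\ge c\,\epsilon^2\lambda^{2n}\tag{11}$$

whenever the divergence bound in Lemma A.8 is at most $1/2$.

First take $n=1$, $h=c_2T^{-1/\nu_0}$ and $\epsilon=h^s$. Then (7) holds, and the divergence is at most $CTh^{\nu_0}\le1/2$ for small $c_2$. By (11),

$$\mathcal R_T(\mathcal P_q)\ge cT^{-2s/\nu_0}.\tag{12}$$

This settles the case $\nu^*=\nu_0$.

If $\nu^*>\nu_0$, then $a>s$ and $\nu^*=D+2a+\min(sq',2a)$. Take $\epsilon=1$ and $h=\lambda^{n/s}/4$, so that (7) holds with equality. For $q'\ne2a/s$, Lemma A.8 bounds the divergence by $CTh^{\nu^*}$. Let $n$ be the least positive integer that makes this at most $1/2$. Then $h\asymp T^{-1/\nu^*}$, and (11) gives

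$$\mathcal R_T(\mathcal P_q)\ge ch^{2s}\ge cT^{-2s/\nu^*}.$$

For $q'=2a/s$, the divergence bound is $CTn^5h^{\nu^*}$. The same choice of $n$ gives the lower bound $c(T\log^5T)^{-2s/\nu^*}$.

Finally, choose a tail index $q_1>1$ so close to one that $q_1/(q_1-1)>\max(2,2a/s)$. For this index, $\nu^*=\nu_1$. Since $\mathcal P\supset\mathcal P_{q_1}$, the lower bound for $\mathcal P$ follows. All the operators used have finite rank by Lemma A.7. □

**Proof of Theorem 3.3(b).** The models giving (12) have $n=1$, so they belong to $\mathcal Q$ by Lemma A.7. This proves the lower bound.

For every model in $\mathcal Q$, the operator $A$ has a kernel bounded by $B^2$. Its Hilbert–Schmidt norm is therefore at most $B^2$, and at most $4R^2B^4$ of its singular values exceed $1/(2R)$. The constant in Theorem 3.3(a) is thus uniform over $\mathcal Q$. □

### A.3. Sufficient Conditions

**Proof of Proposition 1.** Let $\rho$ be the spectral radius of the compact positive operator $A$. If $\rho>0$, the Krein–Rutman theorem provides a nonzero $w\ge0$ with $A^*w=\rho w$. Let $f\ge0$ solve (1), and put $g=1+f$. Then $g=1+Ag$, so

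$$(1-\rho)\int wg=\int w>0.$$

Thus $\rho<1$, and the spectral radius formula gives (A2) for large $B$.

Next, $Pv=A(v/m)$, so $P$ is a compact contraction on the mean-zero subspace of $L^2(F)$. Mixing implies $E[\overline{v(X_0)}v(X_k)]\to0$ for every $v$ in that subspace. Hence $P$ has no eigenvalue of modulus one there. By compactness, its spectral radius on that subspace is below one. The spectral radius formula gives Assumption 3.2 for large $B$. □
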